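# On the Approximability of Expected Predictions of Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected predictions describe how a classifier behaves when features are missing or within a sub-population. For regression circuits they can be computed exactly under a compatible probabilistic circuit. For classifiers, exact computation is hard, and sampling fails when the prediction of interest is rare. We determine when these expectations can be approximated to relative error.

Consider a classifier that fires when a vector of regression scores leaves a fixed semialgebraic region with connected interior. There are exactly three cases. A convex polyhedron admits a fully polynomial approximation scheme. A non-convex region makes approximation NP-hard. Every other convex region, such as a disc, has complexity $S^{\Theta(\log S)}$ on inputs of length $S$: we give a deterministic scheme and a matching lower bound under the Exponential Time Hypothesis. A randomized version of the scheme handles every non-negative quasi-convex function of the scores. The lower bound also shows that the quasi-polynomial algorithm known since 2006 for shortest paths with Gaussian travel times is optimal up to the constant in the exponent.

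## 1 Introduction

Many questions about a deployed classifier concern rare predictions. One may ask how often an anomaly detector fires given a few observed features, or which sub-population accounts for its alarms. Such questions require the expectation of the classifier under a generative model, with small *relative* error. Plain sampling can need exponentially many draws to achieve this.

Khosravi et al. [1] asked which pairs of generative and discriminative models make expectations tractable. They computed all moments of a regression circuit under a probabilistic circuit with the same vtree. For classifiers, they proved that exact computation is NP-hard and proposed a Taylor approximation without an error bound. This leaves open which classifiers admit guaranteed approximations, and at what cost.

We answer this question in terms of the geometry of the decision region. Convex polyhedra are easy, non-convex regions are NP-hard, and convex regions with a curved boundary lie strictly in between. The first two cases rest mostly on known techniques. The third is our main contribution, and it has two parts.

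First, we show that the exponentially many inputs of a circuit pair can be covered by quasi-polynomially many explicit classes that account for the tails in all directions at once. This yields one importance sampler that works for every convex region. For a fixed semialgebraic region it also yields a deterministic scheme.

Second, we construct small graphs whose path sums never fall below a parabola, but touch it at superpolynomially many points. Those points can encode a constraint satisfaction problem. Every curved boundary resembles a parabola at small scales, so the quasi-polynomial cost is unavoidable for every curved region. The same construction settles, under the Exponential Time Hypothesis, the complexity of the stochastic shortest path problem of Nikolova et al. [19].

## 2 Expected predictions of classifiers

Let $\mathbf x\in\{0,1\}^n$, with $n\ge2$, be a feature vector with distribution $p$. Let $\mathbf x^o$ be a possibly empty partial assignment with $p(\mathbf x^o)>0$. A predictor consists of *scores* $g(\mathbf x)\in\mathbb Q^K$ and a *head* $h:\mathbb R^K\to\mathbb R_{\ge0}$. Its expected prediction is

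$$E=\mathbb E_{\mathbf x\sim p(\cdot\mid \mathbf x^o)}\big[h(g(\mathbf x))\big].$$

For $0<\varepsilon<1$, an *$\varepsilon$-approximation* is a number $\hat E$ with $|\hat E-E|\le\varepsilon E$. In particular, it reveals whether $E>0$.

A *region* is a set $C\subseteq\mathbb R^K$ with two properties:

- It is defined by a Boolean combination of polynomial inequalities with rational coefficients.
- It is the closure of its interior, and that interior is non-empty and connected.

The classifier of $C$ has head $h(z)=\mathbb 1[z\notin C]$.

We also consider *quasi-convex* heads, for which every set $\{z:h(z)<c\}$ is convex. They include the sigmoid, all non-negative convex losses, and the classifiers of convex regions.

Our lower bounds use the following consequence of the Exponential Time Hypothesis (ETH) [21]: for some $c_0>0$, 3-colorability of $\nu$-vertex graphs cannot be decided in time $O(2^{c_0\nu})$. Under randomized ETH, the same lower bounds hold for randomized algorithms.

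## 3 Generative, discriminative and score circuits

**Structured circuits.** A *vtree* is a full binary tree whose leaves are the features. We use the smooth, alternating circuits of [1], in which each OR gate belongs to a vtree node. At a vtree leaf, the children of an OR gate are literals of that feature. At an inner node they are AND gates, each joining an OR gate of the left child with an OR gate of the right child.

**Probabilistic circuits.** A probabilistic circuit (PC) has non-negative weights $\theta$, summing to one, on the inputs of each OR gate. Literals compute indicators, AND gates multiply, and OR gates take weighted sums. The root computes $p(\mathbf x)$. We do not require determinism.

**Regression circuits.** A regression circuit (RC) is *deterministic*: every assignment satisfies at most one child of each OR gate. Each input of an OR gate carries a vector $\phi\in\mathbb Q^K$. If $\mathbf x$ satisfies the root, then $g(\mathbf x)$ is the sum of the vectors met by following satisfied wires down from the root. Otherwise $g(\mathbf x)=0$. For $K=1$ this is the RC of [1], and adding a sigmoid head gives a logistic circuit [2].

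Throughout, the PC and the RC share a vtree, and $S$ is the length of the input in bits. The parameters are arbitrary rationals.

**Score circuits.** Our algorithms work on a circuit for the distribution of the scores. A *score circuit* is an acyclic graph of leaves, sum nodes and binary product nodes. Each node $v$ has a finite set $\mathcal T_v$ of *derivations*. A derivation $\tau$ has a weight $w(\tau)>0$ and a value $\operatorname{val}(\tau)\in\mathbb Q^K$.

- A leaf has one derivation, with a given weight and value.
- A sum node takes the disjoint union of the derivations of its children.
- A product node takes all pairs of derivations of its two children, multiplying weights and adding values.

We write $w(A)$ or $w\{\cdots\}$ for the total weight of a set of derivations.

## 4 Approximating expectations for circuit pairs

Our main result is the following classification. All proofs are in Appendix A.

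**Theorem 1.** *Fix $K$ and a region $C\subseteq\mathbb R^K$. Let $E$ be the expected prediction of its classifier.*

*(a) If $C$ is a convex polyhedron, an $\varepsilon$-approximation can be computed deterministically in time $(S/\varepsilon)^{O(1)}$.*

*(b) If $C$ is convex but not a polyhedron, an $\varepsilon$-approximation can be computed deterministically in time $S^{O(\log n)}\varepsilon^{-O(1)}$. Under ETH, there is $c>0$ such that no algorithm decides whether $E>0$ in time $S^{c\log S}$.*

*(c) If $C$ is not convex, deciding whether $E>0$ is NP-hard.*

*Both lower bounds hold when $p$ is uniform and nothing is observed.*

Since $n\le S$, the bounds in (b) match. Under ETH, those problems are therefore neither solvable in polynomial time nor NP-hard. We develop the algorithms first and then turn to the lower bounds.

### 4.1 Sketch: tails in one direction

We begin by combining the pairwise recursion of [1] with depth reduction [12, 13].

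**Proposition 1.** *In polynomial time one can construct a score circuit of depth $L=O(\log n)$ whose root satisfies $w\{\operatorname{val}=z\}=p(g(\mathbf x)=z\mid\mathbf x^o)$ for every $z$.*

Fix a direction $u\in\mathbb R^K$. Algorithm 1 partitions each $\mathcal T_v$ into *classes* and gives each class a representative point. We write $\operatorname{rep}(\tau)$ for the representative of the class of $\tau$. The rounding rule is the one familiar from approximate counting of knapsack solutions [6, 7].

> **Algorithm 1: Sketch$(u,\alpha)$**
>
> Set $\eta=\alpha 2^{-L-1}$. A leaf has one class, represented by its value. Process every other node after its children:
>
> 1. Form the *candidates*. At a sum node, these are the classes of the children. At a product node, they are the products $P\times P'$ of a left and a right class, represented by the sum of the two representatives.
> 2. Sort the candidates by decreasing $u\cdot\operatorname{rep}$, breaking ties by index. Let $W_i$ be the total weight of the first $i$ candidates.
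> 3. Starting from $i=1$, find the last $j$ with $W_j\le(1+\eta)W_i$. Merge candidates $i,\dots,j$ into a class with the representative of candidate $i$. Continue from $j+1$.

A class is stored as its weight, its representative and pointers to its candidates. We can sample from it by weight, top-down. We can also find the class of a given derivation, bottom-up.

**Proposition 2.** *For $0<\alpha\le1$, Sketch uses $(S/\alpha)^{O(1)}$ time and comparisons. At every node, for all derivations $\tau$ and all $t\in\mathbb R$,*

$$u\cdot\operatorname{val}(\tau)\le u\cdot\operatorname{rep}(\tau),\qquad w\{u\cdot\operatorname{rep}\ge t\}\le(1+\alpha)\,w\{u\cdot\operatorname{val}\ge t\}.\tag{1}$$

This already gives a guaranteed replacement for the Taylor approximation of [1].

**Corollary 1.** *If $K=1$ and $h$ is non-decreasing, an $\varepsilon$-approximation can be computed deterministically with $(S/\varepsilon)^{O(1)}$ operations and evaluations of $h$. In particular, this holds for logistic circuits.*

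### 4.2 Tails in all directions

The complement of a curved convex region is a union of infinitely many halfspaces, so one direction is not enough. However, Sketch uses $u$ only in comparisons. Define its *run* to be the list of signs of $u\cdot(a-a')$, over all pairs $a,a'$ of candidate representatives at each node. The run determines all the classes. From now on we take $\alpha=1$.

**Proposition 3.** *As $u$ ranges over $\mathbb R^K$, Sketch$(u,1)$ has $S^{O(K\log n)}$ distinct runs. They can be listed within the same time bound.*

Let $\mathcal P_v$ be the list of all classes at $v$ from all runs. It does not depend on the head, yet it has the following property.

**Proposition 4.** *Let $C$ be any convex set, and let $\tau\in\mathcal T_v$ have value outside $C$. Then some $P\in\mathcal P_v$ satisfies*

$$\tau\in P,\qquad w(P)\le2\,w\{\operatorname{val}\notin C\}.$$

*If $C=\bigcap_i\{z:u_i\cdot z\le b_i\}$, the runs in the directions $u_i$ suffice.*

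So if we pick a class uniformly and sample from it, every derivation outside $C$ receives enough probability, however unlikely it is to leave $C$.

**Theorem 2.** *Let $K$ be part of the input, and let $h\ge0$ be a quasi-convex head given by an evaluation oracle. A randomized algorithm returns an $\varepsilon$-approximation with probability at least $3/4$, using $S^{O(K\log n)}\varepsilon^{-2}$ operations and evaluations. The points at which it evaluates $h$ do not depend on $h$.*

Theorem 2 needs no smoothness or boundedness of $h$. For the deterministic bounds in Theorem 1, we apply Proposition 4 at every node to replace its derivations by a small reweighted subset.

### 4.3 Hardness of curved and non-convex regions

One might suspect that the factor $\log n$ in the exponent is an artifact of depth reduction. The next theorem shows that it is not. In a graph with vector labels on its edges, the label of a path is the sum of its edge labels.

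**Theorem 3.** *Let $k\ge1$ and $m\ge2$, and let $F$ be a graph with at most $km^2$ vertices. In time $k^{O(1)}2^{O(m)}$ one can construct a layered acyclic graph with edge labels $(X,Y)\in\mathbb Z^k\times\mathbb Z$ such that:*

1. *every source–sink path satisfies $Y\ge\|X\|^2$;*
2. *some source–sink path satisfies $Y=\|X\|^2$ if and only if $F$ is 3-colorable.*

*Each label entry has $O(m^2+\log k)$ bits.*

The construction uses the fact that a weighted average of points on a parabola lies above the parabola by exactly the variance of their abscissas. If the graph knows that variance, it can subtract it and land on the parabola again, at a finer spacing. In this way six copies of a graph append one large digit to the abscissa. To keep the graph small, all levels of the recursion share a single register, which each level changes and restores.

An affine map sends a bounded piece of the parabola as close as required to any curved part of the boundary of $C$. This gives the lower bound in Theorem 1(b). Taking $k=K-1$ shows that the exponent in Theorem 2 also has the right dependence on $K$.

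**Corollary 2.** *Under ETH there is an absolute constant $c>0$ such that, for every $K\ge2$, no algorithm decides whether $E>0$ for the unit ball of $\mathbb R^K$ in time $S^{cK\log S}$.*

For Theorem 1(c), we find a segment that stays inside $C$ except in an arbitrarily short gap, and we place a Subset Sum instance along it.

## 5 The trichotomy in action

### 5.1 Reasoning about rare predictions

The table lists common queries, with $K$ fixed. The algorithms apply under any pattern of missing features.

| Query | Geometry | Relative approximation |
|---|---|---|
| Expected output of a logistic circuit | monotone head | fully polynomial |
| Probability that some class beats class $y$ | $C$ is a polyhedron | fully polynomial |
| Probability that the score vector has norm above 1, $K\ge2$ | $C$ is a ball | $S^{\Theta(\log S)}$ for fixed $\varepsilon$, under ETH |
| Probability that class $y$ beats all others, $K\ge3$ | $C$ is not convex | NP-hard |

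Relative errors are preserved by products and quotients. The algorithms therefore also let us condition on a prediction. If $f$ is the classifier of a convex region, the share of its alarms that comes from a sub-population $\mathbf x^o$ is

$$p(\mathbf x^o\mid f=1)=p(\mathbf x^o)\,\mathbb E[f\mid\mathbf x^o]\,/\,\mathbb E[f].$$

We can approximate this share even when alarms are exponentially rare.

### 5.2 Reasoning about uncertain travel times

Suppose that the edges of a network have independent Gaussian travel times, and we seek the route most likely to meet a deadline. Nikolova et al. [19] solve this problem in time $S^{O(\log S)}$ when some route has mean below the deadline. Approximation schemes are known [20], but to our knowledge the existence of an exact polynomial algorithm has remained open.

**Corollary 3.** *Under ETH there is $c>0$ such that no algorithm decides in time $S^{c\log S}$ whether some route has mean plus standard deviation at most a given deadline. This holds for acyclic networks with positive integer means and variances in which every route has mean below the deadline.*

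The condition says that the route is on time with probability at least $\Phi(1)$, where $\Phi$ is the standard normal distribution function. Under ETH, the exponent of [19] is thus optimal up to a constant factor.

## 6 Related Work

Later work has mapped exact circuit operations [4] and relaxed the shared vtree [5]. Exact expectations of logistic regression are #P-hard even under fully factorized distributions [3].

For thresholds, approximation schemes are known for knapsack constraints under small-space sources [6] and for paths in acyclic graphs [8]. Proposition 2 and Corollary 1 adapt those ideas to circuits. A randomized version of Theorem 1(a) then follows from the union estimator of Karp, Luby and Madras [9]. We know of no earlier relative-error scheme for general convex regions under circuit distributions. Proposition 4 bounds the total sensitivity in the sense of Langberg and Schulman [10]. Sparsifying the domain of a circuit has recently been used to approximate total variation distance [11].

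The count in Proposition 3 follows Mulmuley's principle that shallow parallel algorithms have few behaviors on low-dimensional families of inputs [14]. For paths with labels in the plane, the convex hull of the path labels has at most $S^{O(\log S)}$ vertices [15], and Carstensen showed that this is tight [16–18]. Her result bounds the cost of enumerating the hull, but does not give hardness for a fixed objective. Our recursion, with a register that is shifted and restored, is inspired by those constructions. Max-plus networks with non-negative weights are also known to approximate a parabola efficiently [26]. What Theorem 3 adds is a small graph whose paths meet one fixed parabola exactly and encode a hard problem there.

## 7 Conclusion

We classified the cost of approximating expected predictions of circuit classifiers by the shape of their decision regions. Convexity separates quasi-polynomial time from NP-hardness, and curvature separates quasi-polynomial from polynomial time. The classification does not cover regions with disconnected interior, and we have not tried to make the quasi-polynomial algorithms practical. It also remains open whether curved regions admit a polynomial scheme when the distribution is fully factorized and the scores are linear.

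---

# Supplement

## A Proofs

We use two standard tools.

**Fact 1 (monotone depth reduction [12, 13]).** A constant-free $(+,\times)$ circuit of size $s$ and degree $d\ge2$ can be converted, in time polynomial in $s$ and $d$, to an equivalent circuit of depth $O(\log d)$. The new circuit has sums of unbounded fan-in, binary products, and non-negative integer constants.

**Fact 2 (cylindrical algebraic decomposition [22]).** Fix the number of variables and a degree bound. Given a list of rational polynomials, one can list their realizable sign patterns in polynomial time. One can also find, in polynomial time, a rational point in any set with non-empty interior defined by their signs.

By quantifier elimination, the second part applies to any family of non-empty open sets defined by a fixed first-order formula over the reals with an integer parameter $M$. The time is then polynomial in $\log M$.

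### A.1 Proof of Proposition 1

Let $a$ be a PC node and $b$ an RC node of the same type at the same vtree node. Define the measure

$$\mu_{a,b}=\sum_{\mathbf x}p_a(\mathbf x)\,\mathbb 1[\mathbf x\models b]\,\delta_{g_b(\mathbf x)}.$$

Here $\mathbf x$ ranges over the assignments to their scope that agree with $\mathbf x^o$, and $\delta_z$ is the unit mass at $z$.

For literals, $\mu_{a,b}=\delta_0$ if they coincide and agree with $\mathbf x^o$. Otherwise it is zero. Writing $*$ for convolution, decomposability and the determinism of the RC give

$$\mu_{a,b}=\mu_{a_{\rm left},b_{\rm left}}*\mu_{a_{\rm right},b_{\rm right}}\quad\text{(AND)},\qquad \mu_{a,b}=\sum_{i\in\mathrm{ch}(a)}\sum_{j\in\mathrm{ch}(b)}(\theta_i\delta_{\phi_j})*\mu_{i,j}\quad\text{(OR)}.$$

After deleting zero terms, these equations form a score circuit of polynomial size. A derivation has at most $3n$ leaves: $n$ from literals and $2n-1$ from OR gates.

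Treat the leaves as indeterminates, apply Fact 1, and substitute the measures back. This is valid because measures form a commutative semiring under addition and convolution. A constant $c>0$ becomes the leaf $c\delta_0$.

Let $\mu$ be the resulting measure at the root. Its total mass $|\mu|$ and the marginal $p(\mathbf x^o)$ are computable by bottom-up passes. Add $(p(\mathbf x^o)-|\mu|)\delta_0$ for the inputs that do not satisfy the RC, and multiply by $1/p(\mathbf x^o)$. ∎

Since $2^L=n^{O(1)}$, derivations in the new circuit have polynomial size. Their values, and the weights of all sets of derivations, therefore have polynomially many bits.

### A.2 Proofs of Proposition 2 and Corollary 1

Merging can only increase $u\cdot\operatorname{rep}$, which gives the first inequality in (1). We prove the second at nodes of height at most $j$ with the factor $A_j=(1+\eta)^{2^j-1}$. It holds at leaves.

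At a sum node, the candidates satisfy the inequality with factor $A_{j-1}$. At a product node, apply the inequality to the left child with the right derivation fixed, and then to the right child with the left derivation fixed. The candidates thus satisfy it with factor $A_{j-1}^2$.

After merging, the classes with $u\cdot\operatorname{rep}\ge t$ form a prefix. Suppose this prefix is non-empty and its last class starts at candidate $i$. Its weight is at most $(1+\eta)W_i$. All of the first $i$ candidates already had $u\cdot\operatorname{rep}\ge t$. Merging therefore costs one factor $1+\eta$, and $(1+\eta)A_{j-1}^2=A_j$. Finally, $A_L\le e^{\alpha/2}\le1+\alpha$.

Between the starts of consecutive classes, $W_i$ grows by a factor greater than $1+\eta$. All these weights lie between $2^{-\mathrm{poly}(S)}$ and $2^{\mathrm{poly}(S)}$, so each node has $\mathrm{poly}(S)/\eta$ classes. Every representative is the value of a derivation, so all stored numbers have polynomial length. This proves Proposition 2.

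For Corollary 1, take $u=1$ and $\alpha=\varepsilon$, and output $\sum_Pw(P)h(\operatorname{rep}P)$ over the root classes. On the finite set of values, $h$ is a non-negative combination of functions $\mathbb 1[z\ge t]$. By (1), the output lies in $[E,(1+\varepsilon)E]$. All terms are non-negative, so it also suffices to evaluate $h$ in floating point with small relative error. ∎

### A.3 Proofs of Propositions 3 and 4

Fix the outcomes of all comparisons below height $j$. This fixes the candidates at every node of height $j$. The outcomes at height $j$ are then the signs of $Q=S^{O(1)}$ fixed linear forms in $u$.

By the usual bound on the faces of a hyperplane arrangement, these forms have at most

$$\sum_{i\le K}2^i\binom Qi\le(2Q+1)^K$$

sign patterns. There are therefore at most $(2Q+1)^{KL}=S^{O(K\log n)}$ runs.

To list them, execute Sketch with $u$ unknown. At each comparison, branch on the signs that are consistent with the earlier ones, testing consistency by linear programming. Every branch extends to a run, so the work per run is polynomial. This proves Proposition 3.

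For Proposition 4, if no derivation has value in $C$, any class containing $\tau$ will do. Otherwise, the convex hull of the values lying in $C$ is a polytope contained in $C$. It does not contain $\operatorname{val}(\tau)$. By strict separation, there is a direction $u$ such that every derivation with $u\cdot\operatorname{val}\ge u\cdot\operatorname{val}(\tau)$ has value outside $C$. For a polyhedron, we can take the normal $u_i$ of a violated inequality.

Let $P$ be the class of $\tau$ in the run for $u$, and put $t=u\cdot\operatorname{val}(\tau)$. By (1),

$$w(P)\le w\{u\cdot\operatorname{rep}\ge t\}\le2\,w\{u\cdot\operatorname{val}\ge t\}\le2\,w\{\operatorname{val}\notin C\}.\qquad∎$$

### A.4 Proof of Theorem 2

Let $P_1,\dots,P_N$ be the root classes of all runs, and define

$$\kappa(\tau)=\sum_{i:\,\tau\in P_i}\frac1{w(P_i)}>0.$$

Choose $i$ uniformly, and draw $\tau$ from $P_i$ with probability proportional to its weight. Overall, $\tau$ has probability $w(\tau)\kappa(\tau)/N$. Hence

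$$Z=N\,h(\operatorname{val}\tau)/\kappa(\tau)$$

has mean $E$.

Suppose $c=h(\operatorname{val}\tau)>0$. Apply Proposition 4 to the convex set $\{h<c\}$. It gives a class $P\ni\tau$ with

$$w(P)\le2\,w\{h(\operatorname{val})\ge c\}\le2E/c.$$

Thus $\kappa(\tau)\ge c/(2E)$. It follows that $0\le Z\le2NE$ always, and so $\operatorname{Var}Z\le2NE^2$.

By Chebyshev's inequality, the mean of $\lceil10N/\varepsilon^2\rceil$ independent copies fails with probability at most $1/5$. This leaves room to simulate the rational sampling probabilities with fair coins. Each copy costs $(NS)^{O(1)}$ operations, and $N=S^{O(K\log n)}$. ∎

### A.5 Proof of the upper bounds in Theorem 1

We need a deterministic form of sensitivity sampling [10].

**Lemma 1.** *Let $\Omega$ be a finite set with positive rational weights $\tilde w$, and let $\mathcal A$ be an explicit family of non-empty subsets covering it. Put*

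$$m(\tau)=\min_{A\ni\tau}\tilde w(A),\qquad\Gamma=\sum_{\tau\in\Omega}\frac{\tilde w(\tau)}{m(\tau)}.$$

*For $0<\eta<1$, one can compute new weights, supported on $O(\Gamma\eta^{-2}\log(2|\mathcal A|))$ elements, that preserve each $\tilde w(A)$ within a factor $e^{\pm\eta}$. The algorithm is deterministic and polynomial in its input length, $\Gamma$ and $1/\eta$.*

*Proof.* Make $M$ independent draws, choosing $\tau$ with probability $\tilde w(\tau)/(\Gamma m(\tau))$ and giving that draw weight $\Gamma m(\tau)/M$. The contribution of one draw to $A$ has mean $\tilde w(A)/M$ and lies in $[0,\Gamma\tilde w(A)/M]$.

By the Chernoff bound, the relative error for $A$ exceeds $\eta/4$ with probability at most $2e^{-\eta^2M/(48\Gamma)}$. For $M$ of the stated order, these bounds sum to less than $1/2$. The method of conditional probabilities, applied to the sum of the Chernoff estimators [24], fixes the draws one at a time. The remaining slack allows us to round the weights to $O(\log(2/\eta))$ significant bits. ∎

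If $C$ is a polyhedron, use only the runs in the directions of its facet normals. These can be taken to be fixed algebraic vectors, so comparisons take polynomial time. For any other convex $C$, use all runs. Let $N$ bound the total number of classes at a node. Then $N=S^{O(1)}$ in the first case and $N=S^{O(\log n)}$ in the second.

At node $v$, let $\mathcal A_v$ consist of these classes together with the sets

$$A_y=\{\tau\in\mathcal T_v:\operatorname{val}(\tau)+y\notin C\},\qquad y\in\mathbb R^K.$$

Call non-negative weights $\tilde w$ on $\mathcal T_v$ *$\beta$-accurate* if $e^{-\beta}w(A)\le\tilde w(A)\le e^\beta w(A)$ for all $A\in\mathcal A_v$. We build accurate weights of small support bottom-up. We start with the exact weights at the leaves and set $\eta=\varepsilon2^{-L-1}$.

*Combining.* Suppose the children of $v$ have $\beta$-accurate weights. At a sum node, their union is $\beta$-accurate. At a product node, their product is $2\beta$-accurate, for two reasons:

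- Every class at $v$ is a disjoint union of products of classes of the children.
- Fixing one child's derivation $\tau'$ turns $A_y$ into the set $A_{y+\operatorname{val}(\tau')}$ at the other child. So we can replace the weights of the two children one at a time.

*Reducing.* Let $\Omega$ be the support of the combined weights. By Fact 2, the sets $A_y$ have $|\Omega|^{O(1)}$ distinct intersections with $\Omega$, and we can list them. Apply Lemma 1 to the non-empty intersections of $\Omega$ with members of $\mathcal A_v$. This adds $\eta$ to the accuracy parameter. By induction, that parameter never exceeds $(2^L-1)\eta\le\varepsilon/2$.

*Size.* Suppose $\tau\in A\in\mathcal A_v$. Then some class $P\ni\tau$ has $w(P)\le2w(A)$. This is trivial if $A$ is a class, and it is Proposition 4 for $C-y$ if $A=A_y$. By accuracy, $\tilde w(P)\le6\tilde w(A)$. Therefore

$$\Gamma\le6\sum_{\tau\in\Omega}\sum_{P\ni\tau}\frac{\tilde w(\tau)}{\tilde w(P)}\le6N.$$

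If the children have supports of size at most $M$, then $|\Omega|\le S^{O(1)}M^2$. The reduced support has size $O(N\eta^{-2}\log(NSM))$, which is at most $M$ for a suitable $M=(NS/\varepsilon)^{O(1)}$.

At the root, $E=w(A_0)$, so $\tilde w(A_0)$ is an $\varepsilon$-approximation. The total time is $(NS/\varepsilon)^{O(1)}$. ∎

### A.6 Proof of Theorem 3

Set

$$D=3^m,\qquad R=2^{m+1}D,\qquad H=20R^2,\qquad B=4H+2.$$

We construct layered graphs $G_1,\dots,G_m$ with labels in $\mathbb Z^2$. The vertices of each layer are indexed by $\{-R,\dots,R\}$, which we view as the contents of a register. By a path we mean one from the first layer to the last. A path with label $(X,Y)$ has *slack* $\Delta=Y-X^2$.

Each $G_j$ has one *marked* layer of edges. Each of its paths has *digits* $r_1,\dots,r_j\in[-2R,2R]$, and each digit is determined by the edge used in one fixed layer.

**Base graph.** $G_1$ consists of a single marked layer. For all $a,a'$ it has an edge $a\to a'$ with digit $r_1=a'-a$ and label $(r_1,r_1^2)$.

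**Recursive step.** Let $G_j^\times$ be $G_j$ with its marked edges restricted to those of the form $y\to2y$. We use three further layers:

- $\mathsf{Neg}$ has the edges $y\to-y$, with label zero.
- $\mathsf{Half}$ has the edges $2y\to-y$, with label zero.
- $\mathsf{Mark}$ has all edges $a\to a'$, with label $(0,-\rho(a,a'))$, where $\rho(a,a')=4H(a^2+a'^2)+(a+a')^2$.

Define $G_{j+1}$ as the concatenation

$$\mathsf{Neg}\;\;G_j\;\;G_j^\times\;\;\mathsf{Half}\;\;G_j\;\;\mathsf{Mark}\;\;G_j\;\;G_j^\times\;\;\mathsf{Half}\;\;G_j\;\;\mathsf{Neg}.$$

Give the six copies the multiplicities $(c_1,\dots,c_6)=(H,1,H,H,1,H)$, which sum to $B$. In copy $i$, replace every edge label $(X,Y)$ by $(c_iX,Bc_iY)$. We call copies 1, 3, 4 and 6 *heavy*.

The marked layer of $G_{j+1}$ is $\mathsf{Mark}$. The first $j$ digits of a path are its digits in copy 1. Its last digit is $r_{j+1}=a'-a$, where $a\to a'$ is its marked edge.

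Call a path of $G_j$ *faithful* if

1. its slack is zero,
2. it starts at $a$ and ends at $a'$, where $a\to a'$ is its marked edge, and
3. $X=\sum_{i=1}^jB^{j-i}r_i$.

A faithful path changes the register by $r_j$, and it has $X\equiv r_j\pmod B$. Since $4R<B$, its value of $X$ determines all its digits.

**Lemma 2.** *Every path of $G_j$ is faithful or has slack at least $H^2/2$.*

*Proof.* All paths of $G_1$ are faithful. Consider a path of $G_{j+1}$ with marked edge $a\to a'$. Let $X_i$ and $\Delta_i$ be the abscissa and slack of its part in copy $i$, before rescaling. Then $X=\sum_ic_iX_i$, and Lagrange's identity gives

$$\Delta=B\sum_ic_i\Delta_i+\sum_{i<l}c_ic_l(X_i-X_l)^2-\rho(a,a').\tag{2}$$

By induction, every $\Delta_i\ge0$. Also $\rho(a,a')\le(8H+4)R^2\le H^2/2$. Suppose $\Delta<H^2/2$. Then every term $Bc_i\Delta_i$ and every term $c_ic_l(X_i-X_l)^2$ is less than $H^2$. We show that the path is faithful.

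All six parts are faithful, since otherwise some $Bc_i\Delta_i\ge BH^2/2\ge H^2$.

The heavy parts have a common abscissa $t$, since two different integer abscissas would contribute at least $H^2$. They therefore change the register by a common amount $d\equiv t\pmod B$.

Let the path start at $a_0$. Before the marked edge, the register evolves as

$$a_0\to-a_0\to d-a_0\to2(d-a_0)\to a_0-d\to a_0.\tag{3}$$

Hence $a_0=a$. After the marked edge, it evolves as

$$a'\to a'+d\to2(a'+d)\to-a'-d\to-a'\to a'.\tag{4}$$

This proves condition 2.

By (3) and (4), copies 2 and 5 change the register by $d-a$ and $d+a'$. Thus $X_2\equiv t-a$ and $X_5\equiv t+a'$ modulo $B$. If $X_2\ne t-a$, then $|X_2-t|\ge B-R\ge H$, and the term for copies 1 and 2 is at least $H^3$, which is impossible. So $X_2=t-a$, and likewise $X_5=t+a'$.

The second sum in (2) now equals

$$4Ha^2+4Ha'^2+(a+a')^2=\rho(a,a'),$$

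so $\Delta=0$. Finally, $X=4Ht+(t-a)+(t+a')=Bt+r_{j+1}$, which proves condition 3. ∎

**Lemma 3.** *Let $j\le m$, let $r_1,\dots,r_{j-1}\in\{0,\dots,D\}$, and let $a,a'$ be integers with $|a|,|a'|\le2^{1-j}R-2D$. Then $G_j$ has a faithful path from $a$ to $a'$ with digits $r_1,\dots,r_{j-1},a'-a$.*

*Proof.* The case $j=1$ is immediate. For $G_{j+1}$, put $d=r_j$ and follow the register values in (3) and (4), with $a_0=a$. Their absolute values are at most

$$2\big(2^{-j}R-2D+D\big)=2^{1-j}R-2D.$$

By induction, each copy contains a faithful path between the required endpoints whose first digits are $r_1,\dots,r_{j-1}$. In copies 2 and 5 the endpoints have the form $y,2y$, so these paths lie in $G_j^\times$.

The six last digits are $d,\,d-a,\,d,\,d,\,d+a',\,d$. The abscissas are therefore $t,\,t-a,\,t,\,t,\,t+a',\,t$ for some $t$. By (2) the slack is zero, and by Lemma 2 the path is faithful. ∎

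For $j=m$, the bound in Lemma 3 is $2D$. So every string in $\{0,\dots,D-1\}^m$ is the digit string of a faithful path of $G_m$ that starts at $0$. From now on, we enter $G_m$ only at $0$ and merge its last layer into one vertex.

**Encoding the graph $F$.** Split the vertices of $F$ into $km$ groups of size at most $m$, indexed by $(q,i)\in[k]\times[m]$. An integer in $\{0,\dots,D-1\}$ encodes a 3-coloring of a group.

For each of the $Q=\binom{km}2$ pairs of groups, build a *block* of $k$ copies of $G_m$ in series. Digit $i$ of copy $q$ stands for the coloring of group $(q,i)$. Restrict the block to the paths whose two relevant digits encode a proper coloring of the subgraph induced by its two groups. To do so, store the first of these digits in the vertices until the second is read, and delete the edges that fail the test. This multiplies the size by at most $4R+1$.

Concatenate the $Q$ blocks. In copy $q$ of each block, replace every edge label $(X,Y)$ by $(Xe_q,QY)\in\mathbb Z^k\times\mathbb Z$, where $e_q$ is the $q$th unit vector. For a source–sink path, let $X_{b,q}$ and $\Delta_{b,q}$ refer to copy $q$ of block $b$ before this replacement. Lagrange's identity gives

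$$Y-\|X\|^2=Q\sum_{b,q}\Delta_{b,q}+\sum_q\sum_{b<b'}(X_{b,q}-X_{b',q})^2.$$

By Lemma 2 this is non-negative. If it is zero, all parts are faithful and all blocks have the same digits. These digits pass every test, so they properly color $F$. Conversely, given a proper coloring, Lemma 3 provides faithful parts with its digits in every block, and the expression vanishes.

The graph $G_m$ has $O(6^m)$ layers of at most $(2R+1)^2$ edges, and $R=2\cdot6^m$. The final graph therefore has size $k^{O(1)}2^{O(m)}$. Each level of the recursion multiplies labels by at most $B^2=2^{O(m)}$, which gives the bound on their length. ∎

### A.7 Proofs of the lower bound in Theorem 1(b) and of Corollary 2

**From paths to circuits.** Take a layered graph with labels in $\mathbb Q^K$, and delete the vertices that lie on no source–sink path. If nothing remains, the coloring instance is negative.

Otherwise, give each layer enough fresh Boolean features to index the outgoing edges of any vertex. Replace the outgoing edges of each vertex by a complete decision tree on these features, repeating edges if necessary. Put each edge label on the corresponding last arcs of the tree.

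The result is an ordered decision diagram, and hence an RC on a right-linear vtree. It has polynomial size, and its outputs are exactly the path labels. The uniform distribution is a PC on the same vtree. So $E>0$ if and only if some path label lies outside $C$.

We can first apply any affine map to the path labels: apply its linear part to every edge, and add its translation to the edges of the first layer.

**Lemma 4.** *Let $C$ be a convex region that is not a polyhedron. Given an integer $M\ge1$, one can find in time polynomial in $\log M$ a rational affine map $A:\mathbb R^2\to\mathbb R^K$ such that, for $|X|,|Y|\le M$,*

$$Y=X^2\ \Rightarrow\ A(X,Y)\notin C,\qquad Y\ge X^2+1\ \Rightarrow\ A(X,Y)\in\operatorname{int}C.$$

*Proof.* The boundary $\partial C$ is a topological manifold of dimension $K-1$. Being semialgebraic, it is a finite union of connected smooth submanifolds [23, §2.9]. Those of dimension $K-1$ are open in $\partial C$, and their union is dense in it.

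Suppose each of these lay in a hyperplane. Then $\partial C$ would lie in finitely many hyperplanes, and $C$ would be a union of closed cells of their arrangement. A convex finite union of polyhedra is a polyhedron, contrary to assumption.

Hence $\partial C$ has a smooth point with non-zero second fundamental form. Near this point, in suitable affine coordinates $(\xi,y)\in\mathbb R^{K-1}\times\mathbb R$, the set $C$ is $\{y\ge\psi(\xi)\}$. Here $\psi$ is convex, and $\psi(te)=t^2+o(t^2)$ for some vector $e$. Put

$$A_\lambda(X,Y)=\big(\lambda Xe,\ \lambda^2(Y-\tfrac12)\big).$$

At this point, $y-\psi(\xi)=\lambda^2\big(Y-X^2-\tfrac12+o(1)\big)$ as $\lambda\to0$, uniformly for $|X|,|Y|\le M$. So $A_\lambda$ has both properties for small $\lambda$.

The two properties require compact sets to be mapped into open sets. The maps that have them therefore form a non-empty open set, defined by a fixed formula with parameter $M$. Fact 2 finds a rational one. ∎

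Given a graph on $\nu$ vertices, apply Theorem 3 with $k=1$ and $m=\lceil\sqrt\nu\rceil$. All path labels are bounded by some $M=2^{O(m^2)}$, and $Y-X^2$ is always a non-negative integer. Apply the map of Lemma 4 and convert the result to a circuit pair.

The instance has length $S=2^{O(\sqrt\nu)}$, and $E>0$ exactly when the graph is 3-colorable. Time $S^{c\log S}$ is $2^{O(c\nu)}$, which contradicts ETH for small $c$. This completes the proof of Theorem 1(b).

For Corollary 2, take $k=K-1$ and $m=\lceil\sqrt{\nu/k}\rceil$. Let $M$ bound $|Y|$ on all paths, put $\lambda=1/(M+1)$, and use the map

$$A(X,Y)=\big(\lambda X,\ 1-\tfrac12\lambda^2(Y-\tfrac12)\big).$$

With $\Delta=Y-\|X\|^2$, we have

$$\|A(X,Y)\|^2=1-\lambda^2(\Delta-\tfrac12)+\tfrac14\lambda^4(Y-\tfrac12)^2.$$

This exceeds 1 if $\Delta=0$, and is below 1 if $\Delta\ge1$. For each fixed $K$ and large $\nu$, the instance has $\log S\le c_1m$ with an absolute constant $c_1$. Hence $cK\log^2S=O(c\nu)$ with an absolute implied constant, and the corollary follows. ∎

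### A.8 Proof of Theorem 1(c)

Let $U=\operatorname{int}C$. It is open and connected. It is not convex, because its closure is not. We first find $z\notin U$ and a vector $v$ with

$$z+tv\in U\quad\text{for all }0<|t|\le1.\tag{5}$$

This is a form of the classical local criterion for convexity [25, §2.1], and we include a proof.

There are points $a,b,c$ with $[a,b],[b,c]\subset U$ but $[a,c]\not\subset U$. Otherwise, every polygonal path in $U$ could be shortened to a segment, and $U$ would be convex. These three points are not collinear.

Prolong the two segments slightly beyond $a$ and $c$, staying in $U$. Choose coordinates in their plane so that the prolonged segments are the legs of the triangle

$$\Theta=\{(\xi,\zeta):\xi,\zeta\ge0,\ \xi+\zeta\le1\}.$$

The compact set $\Theta\setminus U$ misses both legs. For some $\kappa>0$, it contains a point with $\xi+\zeta<1-\kappa$.

Let $z$ minimize $\varphi=\xi+\zeta-\kappa(\xi-\zeta)^2$ over $\Theta\setminus U$. On the hypotenuse $\varphi\ge1-\kappa$, so $z$ lies in the relative interior of $\Theta$.

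Take $v\ne0$ in this plane with $\nabla\varphi(z)\cdot v=0$. Since $\nabla\varphi\cdot(1,1)=2$, we have $v_1\ne v_2$. For $t\ne0$,

$$\varphi(z+tv)=\varphi(z)-\kappa(v_1-v_2)^2t^2<\varphi(z).$$

So $z+tv\in U$ for all small $t\ne0$. Rescaling $v$ gives (5).

For an integer $M\ge1$, consider the pairs $(z',v')$ satisfying

$$z'\notin C,\qquad z'+tv'\in U\quad\text{for all }1/M\le|t|\le1.$$

They form an open set. It is non-empty: $z\notin\operatorname{int}C$ is a limit of points outside $C$, and by compactness a small shift preserves (5) on this range of $t$. Fact 2 finds a rational pair in time polynomial in $\log M$.

Given a Subset Sum instance with positive integers $s_1,\dots,s_n$ and target $s_0$, put $T(\mathbf x)=\sum_{i\ge1}s_ix_i-s_0$ and $M=\sum_{i\ge0}s_i$. The affine function

$$g(\mathbf x)=z'+T(\mathbf x)\,v'/M$$

is an RC on any vtree. It leaves $C$ exactly when $T(\mathbf x)=0$. Under the uniform distribution, $E>0$ if and only if the instance has a solution. ∎

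### A.9 Proof of Corollary 3

Take the graph of Theorem 3 with $k=1$ and $m=\lceil\sqrt\nu\rceil$. Let each source–sink path have $\ell$ edges, and let the integer $\Lambda\ge1$ bound the absolute values of all edge labels. Put $J=4\ell\Lambda$. Give an edge with label $(X_e,Y_e)$

$$\text{mean }\ 4\Lambda-X_e,\qquad\text{variance }\ Y_e+2JX_e+4J\Lambda.$$

Both are positive integers. A route with label $(X,Y)$ has $|X|<J$, mean $J-X$, and variance

$$Y+2JX+J^2=(J+X)^2+(Y-X^2).$$

Set the deadline to $2J$, which exceeds every mean. The mean plus the standard deviation is at most $2J$ exactly when $Y\le X^2$. By Theorem 3, such a route exists if and only if the given graph is 3-colorable. The instance has length $2^{O(\sqrt\nu)}$, so the bound follows from ETH as in Section A.7. ∎
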